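# A Short Proof of Conditional Coverage for Conditional Quantile Adjusted Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Quantile Adjusted Conformal Prediction (CQACP) builds prediction intervals for time series from a polynomial fit to estimated conditional quantiles. Yu, Zhu and Zhu (2026) show that these intervals have asymptotic conditional coverage and that the fit reduces mean squared error. Their proofs use eight lemmas and quote Jackson's approximation theorem. We obtain both results by testing the first-order condition of least squares against one polynomial. For the unconstrained fit that they analyze, the only lemma needed is the construction of this polynomial, and we prove it in full. A check of its derivative extends the argument to the monotonicity-constrained fit that their algorithm returns.

## 1. Introduction

A prediction interval for a time series should have its nominal coverage given the observed past. This calls for accurate estimates of two conditional quantiles of the next forecast error. CQACP (Yu et al., 2026) estimates many quantiles, smooths them by least squares, and reads the two endpoints from the fitted curve. Its main guarantee is asymptotic conditional coverage (their Theorem 5.2). A companion result bounds the gain in mean squared error (MSE) from smoothing (their Theorem 5.1).

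The original coverage proof, which is the only one we know, passes through an intermediate curve: the least squares fit to the *true* quantiles. One matrix calculation compares the estimate with this curve. A second compares this curve with a polynomial supplied by Jackson's theorem. These calculations use the linearity of least squares, so they do not apply when the monotonicity constraint is active.

*The intermediate curve can be dropped.* The approximating polynomial is itself a competitor in the least squares problem. Optimality against this competitor controls the noise and the approximation error together, with no formula for the estimator.

This note makes three contributions:

- We derive both theorems from one inequality, (3) below, in a few lines each. No matrix inverse, fit to the true quantiles, or quoted approximation theorem is used.
- We cover the constrained fit by the same argument.
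- We settle two points in the wording of the original assumptions, concerning the polynomial basis and the range of the density bound.

## 2. Background and Related Work

### 2.1. Sequential calibration by fitted quantile curves

Xu & Xie (2023) calibrate sequential intervals using estimated conditional quantiles of the residuals. Zhang & Zhu (2023) regress estimated quantiles on the terms of the expansion of Cornish & Fisher (1938) to recover conditional moments. CQACP combines these ideas. The method, the assumptions, and both theorems for the unconstrained fit are due to Yu et al. (2026).

### 2.2. Comparison arguments for least squares

Comparing a projection with a good approximant is the idea of Lebesgue's lemma (DeVore & Lorentz, 1993, Chapter 2). Calvi & Levenberg (2008) use it for discrete polynomial least squares. Passing from a quadratic norm to the uniform norm through the size of the basis is standard in series estimation (Newey, 1997; Belloni et al., 2015). For convex constraints the closest work is Bellec (2018), and our inequality (6) is a case of his Proposition 2.1. These techniques are not new. Our observation is that they replace both chains of lemmas in the analysis of CQACP.

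### 2.3. Polynomial approximation

Lemma A.1 is the theorem of Jackson (1912). We prove it with the real-line kernel associated with Jackson and de la Vallée Poussin (1919), followed by the textbook induction on smoothness. Lorentz & Zeller (1968) and DeVore (1977) give monotone versions. We need only the easier case of a slope bounded away from zero and infinity, which Lemma A.2 treats directly.

## 3. Problem Setup

Let $(X_t,Y_t)$ be a time series, $\widehat f$ a point predictor, and $\widehat\varepsilon_t=Y_t-\widehat f(X_t)$ the nonconformity score. The $\sigma$-field $\mathcal F_{t-1}$ is generated by the past observations and $X_t$. We take $t=T+1$, with $T\to\infty$.

Write $Q_t(p)$ for the conditional $p$-quantile of $\widehat\varepsilon_t$ given $\mathcal F_{t-1}$, and $\Phi$ for the standard normal distribution function. Fix $\underline p\in(0,1/2)$ and set

$$M=\Phi^{-1}(1-\underline p),\qquad I=[-M,M],\qquad g_t(z)=Q_t(\Phi(z)).$$

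At levels $p_1,\dots,p_n$, a base learner returns an estimate $\widehat{\mathbf q}_t$ of $\mathbf q_t=(Q_t(p_i))_{i\le n}$. Its error is $\mathbf e_t=\widehat{\mathbf q}_t-\mathbf q_t$.

Put $z_i=\Phi^{-1}(p_i)$ and $\langle a,b\rangle_n=n^{-1}\sum_i a_ib_i$, with norm $\|\cdot\|_n$. Inside this inner product a function stands for its values at the $z_i$. In particular, $g_t$ stands for $\mathbf q_t$.

## 4. CQACP as Least Squares over a Convex Set

### 4.1. The fitted curve and the interval

Let $V_K$ be the space of polynomials of degree less than $K$. Let $P_K$ be the orthogonal projection of $\mathbb R^n$ onto their vectors of grid values. The adjusted quantile curve is $p\mapsto\widehat g_t(\Phi^{-1}(p))$, where

$$\widehat g_t\in\arg\min_{v\in\mathcal C}\|\widehat{\mathbf q}_t-v\|_n^2. \tag{1}$$

The *ordinary fit* takes $\mathcal C=V_K$. The *constrained fit* takes $\mathcal C=\{v\in V_K:v'(z_i)\ge0\text{ for all }i\}$. The CQACP algorithm keeps the ordinary fit if it is feasible and otherwise imposes the constraint. Its output therefore always equals the constrained fit.

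An asymmetry ratio $\widehat\rho_t\in(0,1)$ is chosen to minimize the fitted width at a reference level $\alpha_0$. With $p_L=\widehat\rho_t\alpha$ and $p_U=p_L+1-\alpha$, the prediction interval is

$$\widehat C_{\alpha,t-1}(X_t)=\widehat f(X_t)+\big[\widehat g_t(\Phi^{-1}(p_L)),\ \widehat g_t(\Phi^{-1}(p_U))\big]. \tag{2}$$

It is empty if the endpoints cross.

### 4.2. The first-order condition

Take any $u\in\mathcal C$ and put $d=\widehat g_t-u$. Since $\mathcal C$ is convex, moving from $\widehat g_t$ toward $u$ cannot decrease the loss in (1). Hence $\langle\widehat g_t-\widehat{\mathbf q}_t,d\rangle_n\le0$. As $d\in V_K$, this says

$$\langle\widehat g_t-g_t,d\rangle_n\ \le\ \langle\mathbf e_t,d\rangle_n=\langle P_K\mathbf e_t,d\rangle_n. \tag{3}$$

This is the only consequence of (1) that the proofs use.

## 5. Theoretical Analysis

The theorems and assumptions keep the numbering of Yu et al. (2026). The assumptions and proofs are in Appendix A.

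**Theorem 5.1** (MSE improvement). *Under Assumptions 1–4, there is a constant $C$ such that the ordinary fit satisfies*

$$\mathbb E\big[\|\widehat{\mathbf q}_t-\mathbf q_t\|_n^2-\|\widehat g_t-\mathbf q_t\|_n^2\,\big|\,\mathcal F_{t-1}\big]\ \ge\ \sigma^2\Big(1-\frac Kn\Big)-CK^{-2s}.$$

*The right side is positive for large $n$. If Assumption 5 also holds, the same is true of the constrained fit for large $n$.*

The fit discards the noise in at least $n-K$ directions and pays only for approximating $g_t$. The base learner may be biased.

**Theorem 5.2** (Asymptotic conditional coverage). *Under Assumptions 1–2 and 4–9, the interval (2) built from either fit satisfies*

$$\big|\mathbb P\big(Y_t\in\widehat C_{\alpha,t-1}(X_t)\mid\mathcal F_{t-1}\big)-(1-\alpha)\big|=O_{\mathbb P}\big((1+B_K)K^{-s}+B_Kr_n\big).$$

*In particular, the left side tends to zero in probability.*

The proof applies to every smoothness $s>0$ and every grid allowed by the assumptions. It does not require the fitted curve to be monotone. This matters because the constraint in (1) is imposed only at grid points.

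## 6. Conclusion

Both guarantees for CQACP follow from comparing the fitted curve with one feasible polynomial. Cauchy–Schwarz turns this comparison into the coverage theorem, and completing a square turns it into the MSE bound. The argument applies unchanged to any other closed convex subset of $V_K$ that contains the comparison polynomial. As in the original work, the accuracy of the projected base learner is assumed. Verifying it for particular learners under serial dependence is a separate problem.

# A. Proof

## A.1. Assumptions

**Assumption 1** (Central grid). Every $z_i$ lies in $I$.

**Assumption 2** (Smoothness). The curve $g_t$ is Hölder($s$) on $I$ for some $s>0$. That is, with $k=\lceil s\rceil-1$ and a fixed constant $L$, we have $|g_t^{(k)}(x)-g_t^{(k)}(y)|\le L|x-y|^{s-k}$.

**Assumption 3** (Base errors). Given $\mathcal F_{t-1}$, the error $\mathbf e_t$ has arbitrary mean and covariance $\Sigma_t\succeq\sigma^2I_n$, where $\sigma^2>0$ may depend on $T$.

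**Assumption 4** (Growth). We have $n,K\to\infty$ and $K/n\to0$. The $\sigma^2$ of Assumption 3, when that is imposed, satisfies $K^{-2s}=o(\sigma^2)$.

**Assumption 5** (Density). The conditional distribution function of $\widehat\varepsilon_t$ is continuous and strictly increasing on $J_t=[Q_t(\underline p),Q_t(1-\underline p)]$. It has a density $f_t$, and $0<f_{\min}\le f_t\le f_{\max}<\infty$ on $J_t$.

**Assumption 6** (Projected accuracy). We have $\|P_K\mathbf e_t\|_n=O_{\mathbb P}(r_n)$ for a deterministic sequence $r_n\to0$.

**Assumption 7** (Basis). For a basis $\psi_K$ of $V_K$: (i) the eigenvalues of $n^{-1}\sum_i\psi_K(z_i)\psi_K(z_i)^\top$ lie in a fixed interval $[c,\bar c]\subset(0,\infty)$; (ii) $\sup_{z\in I}\|\psi_K(z)\|_2\le B_K$.

**Assumption 8** (Balance). We have $(1+B_K)K^{-s}+B_Kr_n\to0$.

**Assumption 9** (Central endpoints). With probability tending to one, $p_L,p_U\in[\underline p,1-\underline p]$.

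For Theorem 5.2 we follow two conventions of the original proof. First, the fitted curve and $\widehat\rho_t$ are $\mathcal F_{t-1}$-measurable. Second, the bound $f_t\le f_{\max}$ applies between a true quantile and its estimate, as in Lemma A.8 of Yu et al. We need this only at $p_L$ and $p_U$, with probability tending to one. Appendix B shows that the second convention cannot simply be dropped. It also explains why we allow any basis in Assumption 7, including the Hermite basis of the original.

Since $K\to\infty$, we take $K\ge s$ throughout. In the proofs we omit the subscript $t$ from $g_t$, $\widehat g_t$ and $\mathbf e_t$.

## A.2. The comparison polynomial

**Lemma A.1** (Jackson). *If $g$ is Hölder($s$) on $[-R,R]$ with constant $L$ and $K\ge s$, then some $u\in V_K$ satisfies $|u-g|\le AK^{-s}$ on $[-R,R]$, where $A=A(s,R,L)$.*

*Proof.* Let $W$ have density proportional to $(\sin w/w)^4$, and put $U=4W/K$. Then $W$ is symmetric and $\mathbb E|W|<\infty$. By Fourier inversion, its characteristic function is proportional to the fourfold convolution of $\mathbf 1_{[-1,1]}$. Thus $\mathbb Ee^{ijU}=0$ for $|j|\ge K$.

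For continuous $h$, the right side of

$$(Sh)(R\cos\theta):=\mathbb E_U\,h\big(R\cos(\theta+U)\big) \tag{4}$$

is therefore an even trigonometric polynomial of degree less than $K$. So (4) defines $Sh\in V_K$. If $|h(x)-h(y)|\le H|x-y|^\gamma$ with $0<\gamma\le1$, then

$$|Sh-h|\le H\,\mathbb E|RU|^\gamma=H\,\mathbb E|4RW|^\gamma\,K^{-\gamma}. \tag{5}$$

For $s\le1$, take $u=Sg$. For $s>1$, induction on $\lceil s\rceil$, applied to $g'$ and $K-1$, gives $v\in V_K$ with $\sup|g'-v'|=O(K^{1-s})$. Take $u=v+S(g-v)$ and apply (5) with $h=g-v$ and $\gamma=1$. $\square$

From now on, $u$ is an element of $\mathcal C$ with $|u-g|\le\delta_K:=AK^{-s}$ on $I$, and $d=\widehat g-u$. Lemma A.1 supplies $u$ for the ordinary fit. Lemma A.2 below supplies it for the constrained fit when $K$ is large.

## A.3. Proof of Theorem 5.1

Since $u-g=(\widehat g-g)-d$, inequality (3) gives

$$\begin{aligned}\|\widehat g-g\|_n^2-\|u-g\|_n^2&=2\langle\widehat g-g,d\rangle_n-\|d\|_n^2\\&\le2\langle P_K\mathbf e,d\rangle_n-\|d\|_n^2\ \le\ \|P_K\mathbf e\|_n^2.\end{aligned} \tag{6}$$

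Hence

$$\|\mathbf e\|_n^2-\|\widehat g-g\|_n^2\ \ge\ \|\mathbf e-P_K\mathbf e\|_n^2-\delta_K^2.$$

The kernel of $P_K$ has dimension at least $n-K$, and $\mathbb E[(w^\top\mathbf e)^2\mid\mathcal F_{t-1}]\ge\sigma^2$ for every Euclidean unit vector $w$. The conditional mean of the right side is therefore at least $\sigma^2(1-K/n)-A^2K^{-2s}$. Assumption 4 makes this eventually positive. $\square$

## A.4. Proof of Theorem 5.2

By (3) and Cauchy–Schwarz,

$$\|d\|_n^2=\langle\widehat g-g,d\rangle_n+\langle g-u,d\rangle_n\le\big(\|P_K\mathbf e\|_n+\delta_K\big)\|d\|_n.$$

Write $d=\psi_K^\top\beta$. Assumption 7 gives $|d|\le B_K\|\beta\|_2\le B_Kc^{-1/2}\|d\|_n$ on $I$. Therefore

$$\Delta:=\sup_I|\widehat g-g|\ \le\ \delta_K+B_Kc^{-1/2}\big(\|P_K\mathbf e\|_n+\delta_K\big). \tag{7}$$

Now work on the event in Assumption 9. The interval $[Q_t(p_L),Q_t(p_U)]$ contains $\widehat\varepsilon_t$ with conditional probability $p_U-p_L=1-\alpha$. Replacing its endpoints by their estimates in (2) changes it only within two segments, each of length at most $\Delta$. With probability tending to one, $f_t\le f_{\max}$ on these segments, and then

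$$\big|\mathbb P\big(Y_t\in\widehat C_{\alpha,t-1}(X_t)\mid\mathcal F_{t-1}\big)-(1-\alpha)\big|\le2f_{\max}\Delta.$$

The theorem follows from (7) and Assumptions 6 and 8. $\square$

## A.5. Feasibility under the monotonicity constraint

This step is needed only for the constrained fit and has no counterpart in the original proof.

**Lemma A.2** (An increasing comparison polynomial). *Under Assumptions 2 and 5, there are constants $A$ and $K_0$ such that, for $K\ge K_0$, some $u\in V_K$ satisfies $|u-g|\le AK^{-s}$ and $u'>0$ on $I$.*

*Proof.* By Assumption 5, the difference quotients of $Q_t$ on $[\underline p,1-\underline p]$ lie between $1/f_{\max}$ and $1/f_{\min}$. So $g$ is Lipschitz on $I$, and almost everywhere

$$m:=\Phi'(M)/f_{\max}\ \le\ g'\ \le\ \Phi'(0)/f_{\min}=:\bar m.$$

Extend $g$ to $[-2M,2M]$. If $s\le1$, continue it by lines of slope $m$. If $s>1$, continue it as a $C^k$ function with $g^{(k)}$ constant on each side of $I$. In both cases the extension is Hölder($s$) with a fixed constant. Construct $u$ as in Lemma A.1 with $R=2M$.

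Each $z\in I$ equals $R\cos\theta$ for some $\theta$ with $\sin\theta\ge1/2$. For Lipschitz $h$, we may differentiate (4) under the expectation, because $R\cos(\theta+U)$ has a density. This gives

$$(Sh)'(z)=\mathbb E_U\Big[h'\big(R\cos(\theta+U)\big)\,\frac{\sin(\theta+U)}{\sin\theta}\Big].$$

The ratio of sines is within $2|U|$ of $1$, and $\mathbb E|U|=O(1/K)$.

If $s\le1$, it follows that $u'=(Sg)'\ge m-2\bar m\,\mathbb E|U|$ on $I$. If $s>1$, then $h=g-v$ has $\sup|h'|=O(K^{1-s})$, so $u'=g'-h'+(Sh)'\ge m-O(K^{1-s})$ on $I$. Both lower bounds tend to $m>0$. $\square$

# B. Additional Discussion of the Assumptions

The proofs above do not use this appendix. It relates our statement of the assumptions to their printed wording.

## B.1. The choice of basis

Yu et al. define $\psi_K$ by Hermite polynomials, but justify Assumption 7 by referring to suitably scaled polynomial bases. The fit (1) is the same in every basis, and our proof covers all of them. This generality is needed for the theorem to have content.

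**Proposition B.1.** *For the Hermite basis, Assumptions 1 and 7(i) are incompatible with $K\to\infty$.*

*Proof.* For $2j<K$, write $z^{2j}=\psi_K(z)^\top\beta$. Hermite polynomials of positive degree have Gaussian mean zero, so the first coordinate of $\beta$ is $(2j-1)!!$. Hence

$$\sqrt c\,(2j-1)!!\le\sqrt c\,\|\beta\|_2\le\|z^{2j}\|_n\le M^{2j},$$

which fails for large $j$. $\square$

Read strictly with the Hermite basis, the printed Theorem 5.2 thus holds vacuously. In other bases the assumptions can be met. Take $z_i=M\cos((2i-1)\pi/(2n))$, and take the basis consisting of $1$ and $\sqrt2\,T_j(z/M)$ for $1\le j<K\le n$, where $T_j$ is the Chebyshev polynomial. The Gram matrix is then the identity, and $B_K=\sqrt{2K}$ is admissible.

## B.2. The range of the density bound

The printed Assumption 5 bounds $f_t$ only on $J_t$, while an estimated endpoint may fall slightly outside $J_t$. Inequality (7) does not use the density convention of Section A.1, so $\Delta\to0$ in probability regardless. The convention is therefore automatic in either of two cases:

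- The bound $f_t\le f_{\max}$ holds within a fixed distance of $J_t$.
- The levels $p_L,p_U$ stay in $[\underline p+\eta,1-\underline p-\eta]$ for a fixed $\eta>0$. The true endpoints are then at least $\eta/f_{\max}$ from the ends of $J_t$.

With the bound on $J_t$ alone, coverage is still at least $1-\alpha-2f_{\max}\Delta$ on the event in Assumption 9. This holds because the part of $[Q_t(p_L),Q_t(p_U)]$ that is lost lies inside $J_t$.

Overcoverage, however, can persist. Use the Chebyshev design above with $n=T$, $K=\lceil\sqrt n\rceil$ and $\alpha=\alpha_0=2\underline p$. Let the score be independent of the past, with the standard normal density on $I$ and its remaining mass uniform on $M<|x|\le(1+1/n)M$. Then $g_t(z)=z$ on $I$.

Let the base learner return $(1+1/n)z_i$. Both fits equal $(1+1/n)z$, and the width is minimized at $\widehat\rho_t=1/2$. Assumptions 1–2 and 4–9 hold with $s=1$ and $r_n=1/n$, yet the coverage equals $1$. So the two-sided conclusion requires some condition at the boundary of $J_t$, such as the one implicit in the original proof.
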